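# Robust double auction mechanisms that forgo at most the least valuable trade

Claude

*Autonomous unpublished manuscript*

**Abstract**

A double auction mechanism is robust if it is dominant strategy incentive compatible, ex-post individually rational and exactly budget balanced ex post. For risk-neutral sellers and buyers of one unit each, we construct an anonymous and prior-free robust mechanism that carries out every efficient trade except the least valuable one, which it decides by lottery. Our main result is that this mechanism is unique among anonymous mechanisms whose allocation depends only on the ranking of the valuations. Uniqueness holds at all generic profiles with at least two efficient trades. With $n$ players on each side and conditional densities bounded away from zero, the relative inefficiency of the mechanism is $O(1/n^2)$, an order that even Bayesian mechanisms cannot improve in the worst case. In contrast, with independent uniform valuations, deterministic robust mechanisms with a common price and zero payoff for the worst type have relative inefficiency at least of order $1/n$. If they also select traders by valuation, they do not converge to efficiency.

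Keywords: double auction, robust mechanism design, budget balance, trade reduction, rate of convergence

JEL Classification: C72; D44; D47; D82

## 1 Introduction

A double auction collects bids and offers and decides who trades and on what terms. One would like it to make truthful reporting a dominant strategy, to leave no participant worse off, and to neither need nor keep any money. Following Yoon (2021), we call such a mechanism *robust*. With one seller and one buyer, robustness essentially leaves only posted prices, possibly drawn at random (Hagerty and Rogerson, 1987; Čopič and Ponsatí, 2016). Yoon obtains a generalized posted price characterization for many players, assuming a deterministic allocation, a common price, zero payoff for the worst type and non-bossiness. He also gives evidence that reasonable mechanisms which select traders by valuation are hard to find, and he leaves probabilistic mechanisms open.

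In this paper, we ask how much trade robustness itself forces a market to give up. Some loss is unavoidable (Myerson and Satterthwaite, 1983). We show that, with risk-neutral players, the loss can always be confined to the single least valuable trade.

In the next section, we construct the *balanced reduction mechanism*. It carries out all efficient trades but the last, makes the last with an explicit probability, and returns all the money it collects. We then prove that any anonymous robust mechanism that confines its loss in this way, and allocates by the ranking of the valuations, coincides with it at generic profiles with at least two efficient trades. Section 3 turns to large markets. The mechanism has relative inefficiency $O(1/n^2)$ when conditional densities are bounded away from zero. With independent uniform valuations, we show that Yoon's deterministic class cannot do better than order $1/n$, even without non-bossiness. Its value-respecting members lose a constant fraction of the gains from trade, which explains the difficulty he encountered. Section 4 concludes.

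The order $1/n^2$ is the benchmark of the double auction literature. Rustichini *et al.* (1994) obtain it for Bayesian equilibria of the $k$-double auction, and Satterthwaite and Williams (2002) show that it is worst-case optimal. McAfee's (1992) dominant strategy mechanism forgoes at most the least valuable trade, but it keeps a monetary surplus. If that surplus counts as lost, its relative inefficiency is of order $1/n$. The dominant strategy mechanisms of Yoon (2001) and Tatur (2005) do not balance the budget ex post. The closest robust mechanism is that of Segal-Halevi *et al.* (2016). It cancels at most one trade, but the excluded seller is a random one, so its relative inefficiency is again of order $1/n$. We know of no better order for a robust mechanism in the published literature.

Several ingredients of our construction are known. Babaioff and Nisan (2004) randomize over the last trade, which can balance the budget in expectation under a known prior. The two comparisons on which our lottery depends appear in Segal-Halevi *et al.* (2016) and Babaioff *et al.* (2020). Rebates computed from the market without the recipient are due to Bailey (1997) and Cavallo (2006). Long *et al.* (2017) characterize balanced ranking mechanisms for one object with no seller, and our ordinality condition is the two-sided analogue of theirs. More recently, Le *et al.* (2026) keep full efficiency and minimize the worst-case deficit, and Babaioff *et al.* (2026) study probabilistic bilateral mechanisms that burn money.

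## 2 The main characterization

There are $m$ sellers with one unit each and $n$ buyers who want one unit each. Their valuations form the profile $v=(s,b)\in[0,1]^{m+n}$. A mechanism specifies trading probabilities $p_i(v)$ and $q_j(v)$, an expected receipt $x_i(v)$ for seller $i$, and an expected payment $y_j(v)$ for buyer $j$. Payoffs are $u_i=x_i-p_is_i$ and $u_j=q_jb_j-y_j$. The mechanism is *robust* if the following hold at every profile:

- (IC) no player gains by misreporting;
- (IR) all payoffs are nonnegative;
- (BB) $\sum_i x_i=\sum_j y_j$;
- (NW) $\sum_i p_i=\sum_j q_j$.

We use the following standard fact (Myerson, 1981).

**Lemma 1.** *(IC) holds if and only if each $p_i$ is weakly decreasing in $s_i$, each $q_j$ is weakly increasing in $b_j$, and*
$$u_i(v)=u_i(1,v_{-i})+\int_{s_i}^1p_i(t,v_{-i})\,dt,\qquad u_j(v)=u_j(0,v_{-j})+\int_0^{b_j}q_j(t,v_{-j})\,dt .$$

Replacing every valuation $t$ by $1-t$ exchanges the roles of sellers and buyers. Each argument below therefore has a *mirror image*, which we do not repeat.

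Order the valuations as $s_{(1)}\le\dots\le s_{(m)}$ and $b_{(1)}\ge\dots\ge b_{(n)}$, breaking ties by a priority order. Put $s_{(m+1)}=+\infty$ and $b_{(n+1)}=-\infty$. The *efficient volume* $\kappa$ is the largest $k$ with $s_{(k)}\le b_{(k)}$, or zero if there is none. The first $\kappa$ sellers and the first $\kappa$ buyers are *eligible*, and the $\kappa$-th of each is *marginal*. When $\kappa\ge1$, write
$$s^*=s_{(\kappa)},\quad b^*=b_{(\kappa)},\quad L=\max\{s^*,b_{(\kappa+1)}\},\quad U=\min\{b^*,s_{(\kappa+1)}\},$$
$$\alpha=\mathbf 1\{b_{(\kappa+1)}\ge s^*\},\qquad \beta=\mathbf 1\{s_{(\kappa+1)}\le b^*\}.$$
Thus $s^*\le L\le U\le b^*$, and $[L,U]$ is the interval of competitive prices. We also write $\mu=m-\kappa$, $\nu=n-\kappa$ and $N=m+n-1$. A profile is *generic* if its valuations are distinct and lie in $(0,1)$.

**Definition 1.** A mechanism has the *one-trade property* if, at every generic profile, all eligible players other than the marginal pair trade for sure and no ineligible player trades.

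We regard $v_{-i}$ and $v_{-j}$ as smaller markets. For a market of any size, define
$$\rho^B=(\kappa-1)(1-\beta)(b^*-s^*),\qquad \rho^S=(\kappa-1)(1-\alpha)(b^*-s^*),$$
with $\rho^B=\rho^S=0$ if $\kappa=0$.

**Definition 2.** In the *balanced reduction mechanism*, nothing happens if $\kappa=0$. Otherwise:

(i) The first $\kappa-1$ sellers and buyers trade, the ineligible players do not, and the marginal pair trades with probability
$$\theta=\frac{(\kappa-1)+(m-\kappa)\alpha+(n-\kappa)\beta}{m+n-1}.\tag{1}$$

(ii) Each eligible buyer pays $q_jb^*-\Gamma^B$ and each eligible seller receives $p_is^*+\Gamma^S$, where
$$N\Gamma^B=(\kappa-1+\mu\alpha)(b^*-L)+\nu(b^*-U),$$
$$N\Gamma^S=(\kappa-1+\nu\beta)(U-s^*)+\mu(L-s^*).$$

(iii) In addition, every buyer $j$ receives the rebate $\rho^B(v_{-j})/N$ and every seller $i$ receives the rebate $\rho^S(v_{-i})/N$.

Since $N=2\kappa-1+\mu+\nu$, we have $0\le\theta<1$.

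**Proposition 1.** *For all $m$ and $n$, the balanced reduction mechanism is robust.*

Proof: (NW) is immediate. Fix $v_{-j}$ and suppose that buyer $j$ is eligible. Raising her bid keeps her eligible and leaves $\kappa$, $L$ and $\alpha$ unchanged. It weakly improves her rank and weakly raises $\beta$. Hence $q_j$ is weakly increasing.

It also follows that she is ineligible at bids below $L$. At a bid $t\in(L,b^*)$ she is marginal, with the same $\kappa$ and $\alpha$, and with $\beta=\mathbf 1\{t\ge U\}$. At bids in $(b^*,b_j)$ she trades for sure. Therefore
$$\int_0^{b_j}q_j(t,v_{-j})\,dt=\Gamma^B+b_j-b^*,$$
which is her payoff before the rebate. For an ineligible buyer, both the integral and this payoff are zero. Rebates are nonnegative and do not depend on the recipient's report. Lemma 1 and the mirror argument give (IC) and (IR).

We turn to (BB). If $\kappa=0$, all rebates vanish, so let $\kappa\ge1$. Since $L-s^*=\alpha(L-s^*)$ and $b^*-U=\beta(b^*-U)$,
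$$\Gamma^B+\Gamma^S=\theta(b^*-s^*)+\frac{\kappa-1}{N}(U-L).\tag{2}$$
The money collected before rebates is $(\kappa-1+\theta)(b^*-s^*)-\kappa(\Gamma^B+\Gamma^S)$. By (2) and the identity $N(1-\theta)=\kappa+\nu(1-\beta)+\mu(1-\alpha)$, it equals
$$\frac{\kappa-1}{N}\Big[\kappa(L-s^*)+\nu(1-\beta)(b^*-s^*)+\kappa(b^*-U)+\mu(1-\alpha)(b^*-s^*)\Big].\tag{3}$$

Removing an ineligible buyer changes none of $\kappa,s^*,b^*,\beta$. The rebates of these $\nu$ buyers thus add up to the second term of (3).

Now remove an eligible buyer $j$. If $\alpha=1$, the volume stays $\kappa$ and the marginal bid becomes $b_{(\kappa+1)}=L<s_{(\kappa+1)}$. Hence $\rho^B(v_{-j})=(\kappa-1)(L-s^*)$. If $\alpha=0$, the volume falls to $\kappa-1$, and the smaller market has either volume zero or $\beta=1$. Hence $\rho^B(v_{-j})=0=(\kappa-1)(L-s^*)$. In both cases, the rebates of the $\kappa$ eligible buyers add up to the first term of (3).

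By the mirror argument, the sellers' rebates add up to the last two terms. *Q.E.D.*

*Remark:* (IC) refers to expected payoffs over the lottery, but (IR) and (BB) can be made to hold for each of its outcomes. By (2), there is a price $t\in[s^*,b^*]$ with $\theta(b^*-t)\le\Gamma^B$ and $\theta(t-s^*)\le\Gamma^S$. Let the marginal pair trade at $t$ if the lottery says so. In either outcome, give them $\Gamma^B-\theta(b^*-t)$ and $\Gamma^S-\theta(t-s^*)$ on top of their rebates. Expected transfers are unchanged, and no other player bears any risk.

**Example 1.** Let $s=(0.1,0.2,0.4,0.9)$ and $b=(0.95,0.8,0.61,0.47)$. Then $\kappa=3$, $\alpha=1$ and $\beta=0$. Buyers 1 and 2 each pay $0.53$ net, and sellers 1 and 2 each receive $0.47$. Buyer 3 and seller 3 trade at the price $0.47$ with probability $3/7$. The remaining $0.12$ goes to buyer 3, seller 3 and buyer 4 in the amounts $0.02$, $0.04$ and $0.06$.

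We now show that the lottery and the rebates are forced. A mechanism is *anonymous* if permuting the sellers, or the buyers, permutes their allocations and transfers accordingly. It is *ordinal* if its allocation at generic profiles depends only on the ranking of the $m+n$ valuations. The balanced reduction mechanism is ordinal. It is anonymous when the priority order for ties is drawn uniformly at random, as we assume from now on.

Consider any robust, anonymous and ordinal mechanism with the one-trade property. Let $\tilde\theta(v)$ be the trading probability of its marginal pair. By anonymity, we may write $u_j(0,v_{-j})=h^B(v_{-j})$ and $u_i(1,v_{-i})=h^S(v_{-i})$, and these are nonnegative by (IR). By (BB), payoffs add up to the realized gains from trade. Lemma 1 then gives, at generic profiles with $\kappa\ge1$,
$$\sum_jh^B(v_{-j})+\sum_ih^S(v_{-i})=R(v),\tag{4}$$
where
$$R(v)=(\kappa-1+\tilde\theta(v))(b^*-s^*)-\sum_{j\text{ eligible}}\int_L^{b^*}\tilde\theta(t,v_{-j})\,dt-\sum_{i\text{ eligible}}\int_{s^*}^{U}\tilde\theta(t,v_{-i})\,dt .$$
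In particular, each term on the left of (4) is at most $\kappa(b^*-s^*)$.

**Lemma 2.** *Let $\hat v$ be a generic market with $m$ sellers and $n-1$ buyers, and compute $\kappa,\beta,s^*,b^*,L$ in $\hat v$.*

*(i) If $\kappa=0$ or $\beta=1$, then $h^B(\hat v)=0$.*

*(ii) Otherwise, $h^B(\hat v)$ is determined by the values of $\tilde\theta$ at generic profiles of volume $\kappa$. Moreover, $h^B(\hat v)=\int\psi^B(\hat v,t)\,dt$, where $\psi^B$ vanishes for $t\notin(s^*,b^*)$ and depends only on the ranking of $t$ and the valuations in $\hat v$.*

Proof: (i) Let the missing buyer bid just above $s_{(\kappa+1)}$. The volume becomes $\kappa+1$ and the gain from the marginal trade is arbitrarily small. The bound after (4) gives $h^B(\hat v)=0$.

(ii) Fix a set $T$ of $n$ points in $(L,b^*)$. Keep the sellers and a subset $A$ of the bids in $\hat v$, and add $n-|A|$ bids from $T$. At least $\kappa+1$ bids now exceed $s_{(\kappa)}$, and at most $\kappa-1$ exceed $s_{(\kappa+1)}$. The resulting profile thus has volume $\kappa$, $\alpha=1$ and $\beta=0$. Removing any seller from it leaves a market with volume zero or $\alpha=1$. By the mirror image of (i), all the terms $h^S$ in (4) vanish at this profile.

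Let $\bar R(A)$ be the average of $R$ over the choices of the added bids. Let $\bar h(A)$ be the average of $h^B$ when $n-1-|A|$ bids from $T$ are added instead. Averaging (4) gives
$$\bar R(A)=(n-|A|)\,\bar h(A)+\sum_{a\in A}\bar h(A\setminus\{a\}).$$
By induction on $|A|$, each $\bar h(A)$ is a fixed linear combination of values of $R$. When $A$ contains all the bids, $\bar h(A)=h^B(\hat v)$. This proves the first claim.

For a given ranking, $R$ is a linear function of the gaps between consecutive valuations. Letting the points of $T$ tend to $b^*$ shows that the same is true of $h^B$. Define $\psi^B(\hat v,t)$ as the coefficient of the gap that contains $t$. Letting the missing buyer bid near zero gives $0\le h^B(\hat v)\le\kappa(b^*-s^*)$. Shrinking the gaps inside $(s^*,b^*)$ then shows that all other gaps have coefficient zero. *Q.E.D.*

We put $\psi^B=0$ in case (i), and define $\psi^S$ by the mirror image. We need one algebraic fact. For a function $\varphi$ on $\mathbb R_+^\kappa$, let
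$$(P_t\varphi)(\sigma)=\sum_{i=1}^\kappa\varphi(t,\sigma_{-i}),$$
where $(t,\sigma_{-i})$ is $\sigma$ with its $i$-th coordinate replaced by $t$.

**Lemma 3.** *Let $\kappa\ge2$ and $\lambda\le1$. If $\varphi$ is symmetric and $(P_t\varphi)(\sigma)=\lambda\varphi(\sigma)$ whenever $t\ge\max\sigma$, then $\varphi=0$.*

Proof: Suppose that the maximum of $\sigma$ is attained $r\ge2$ times, and take $t=\max\sigma$. Then $(\lambda-r)\varphi(\sigma)$ is a sum of values of $\varphi$ at points whose maximum is attained $r+1$ times. Downward induction from $r=\kappa$ gives $\varphi(\sigma)=0$.

Now take any $\sigma_1\le\dots\le\sigma_\kappa$, and let $\chi(\cdot)=\varphi(\cdot,\sigma_\kappa)-\varphi(\cdot,\sigma_{\kappa-1})$. The hypothesis gives $\sum_i\chi(\xi_{-i})=0$ for all $\xi\in[0,\sigma_{\kappa-1}]^\kappa$. Taking $\xi_\kappa=0$ and using induction on the number of nonzero coordinates, we get $\chi=0$ on $[0,\sigma_{\kappa-1}]^{\kappa-1}$. Hence $\varphi(\sigma)=\varphi(\sigma_1,\dots,\sigma_{\kappa-1},\sigma_{\kappa-1})=0$. *Q.E.D.*

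**Theorem 1.** *The balanced reduction mechanism is robust, anonymous and ordinal, and has the one-trade property. Every mechanism with these four properties has the same trading probabilities and expected transfers as it does at every generic profile with $\kappa\ge2$.*

Proof: Only uniqueness remains. Fix $\kappa\ge2$ and let $g=\tilde\theta-\theta$ on the generic profiles of volume $\kappa$. In this proof, $\psi^B$ and $\psi^S$ denote the differences between the functions of Lemma 2 for the two mechanisms.

*Step 1: the budget equation, gap by gap.* By Lemma 2, $\psi^B(v_{-j},\cdot)$ is supported in $(s^*,U)$ if $j$ is ineligible and in $(s^*,L)$ if $j$ is eligible. In both mechanisms, $h^B(v_{-j})$ vanishes unless $v_{-j}$ has volume $\kappa$. By Lemmas 1 and 2, it therefore suffices to show that $g=0$.

Compare the coefficients of each gap in (4). For $t\in(s^*,L)$,
$$g(v)-\sum_{i\text{ eligible}}g(t,v_{-i})=\sum_{j}\psi^B(v_{-j},t).\tag{5}$$
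The mirror equation holds for $t\in(U,b^*)$. For $t\in(L,U)$,
$$g(v)-\sum_{i\text{ eligible}}g(t,v_{-i})-\sum_{j\text{ eligible}}g(t,v_{-j})=\sum_{j\text{ ineligible}}\psi^B(v_{-j},t)+\sum_{i\text{ ineligible}}\psi^S(v_{-i},t).\tag{6}$$

*Step 2: integrating out the ineligible players.* A ranking of volume $\kappa$ consists of two rankings that can be chosen independently. One ranks the lower group, made up of the eligible sellers and the ineligible buyers. The other ranks the upper group, made up of the eligible buyers and the ineligible sellers.

Represent the first ranking by positions $\sigma\in\mathbb R_+^\kappa$ for the sellers and $e\in\mathbb R_+^\nu$ for the buyers. Represent the second by positions $\tau\in\mathbb R_+^\kappa$ for the buyers and $f\in\mathbb R_+^\mu$ for the sellers. In each group, a larger position is closer to the competitive interval. For $z\ge\max\sigma$ and $w\ge\max\tau$, define
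$$G(\sigma,z;\tau,w)=\int_{0<e_1<\dots<e_\nu<z}\ \int_{0<f_1<\dots<f_\mu<w}g\;df\,de .$$
This is a polynomial in $(z,w)$ whose coefficients are continuous and symmetric in $\sigma$ and in $\tau$. The points $\sigma$ cut $[0,z]$ into intervals, and the points $\tau$ cut $[0,w]$ into intervals. Different rankings contribute different monomials in the lengths of these intervals. Hence $G=0$ implies $g=0$.

For $\max\sigma\le t\le z$, define $H(\sigma,z,t;\tau)$ as the same integral of $\psi^B$, with $\nu-1$ ineligible buyers and with $t$ ranked within the lower group. Put $H=0$ if $\nu=0$. It is a polynomial in $z$. It does not depend on $w$, because $\psi^B=0$ when some $f_l$ exceeds $\max\tau$, by Lemma 2(i). Let $H'(\tau,w,t;\sigma)$ be its mirror image. Let $P_t$ act on $\sigma$, and let $Q_t$ be the same operator acting on $\tau$.

In (5), place the highest ineligible buyer at $z>t$ and integrate over the other ineligible players. The left side becomes $(1-P_t)\partial_zG$. The right side has three kinds of terms:

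- Removing the buyer at $z$ contributes $H$.
- Removing the other ineligible buyers contributes $z\partial_zH$ in total.
- Removing an eligible buyer makes the buyer at $z$ the innermost member of the upper group, whom we may place at $w$. These terms contribute $Q_wH$ in total.

Multiplying by $z$, we obtain
$$(1-P_t)\,z\partial_zG=(Q_w+z\partial_z)(zH).\tag{7}$$
Integrating (6) over all the ineligible players gives
$$(1-P_z-Q_w)G=zH(\sigma,z,z;\tau)+wH'(\tau,w,w;\sigma).\tag{8}$$
By continuity, both identities extend to tied positions.

*Step 3: separating the two sides.* Write $G=\sum_{a\ge0}G_az^a$ and $zH=\sum_{a\ge1}H_az^a$. Then (7) reads
$$a(1-P_t)G_a=(Q_w+a)H_a .$$
By Lemma 3, the linear map that sends a symmetric function $\varphi(\sigma)$ to the function $(1-P_t)\varphi$ of $(\sigma,t)$ is injective. Apply a linear left inverse of this map to $H_a$, for each fixed $\tau$, and call the result $X_a(\sigma;\tau)$. The left inverse commutes with $Q_w$, which is a finite sum of evaluations in $\tau$. Hence $aG_a=(Q_w+a)X_a$.

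It follows that $(Q_w+a)\big[(1-P_t)X_a-H_a\big]=0$, and Lemma 3 gives $H_a=(1-P_t)X_a$. Thus $X=\sum_{a\ge1}X_az^a$ does not depend on $w$ and satisfies
$$z\partial_z(G-X)=Q_wX,\qquad zH(\sigma,z,z;\tau)=(1-P_z)X .$$
Let $Y$ be the mirror image of $X$, and put $M=G-X-Y$. Then $M$ is a polynomial in $(z,w)$ with
$$z\partial_zM=Q_wX,\qquad w\partial_wM=P_zY.\tag{9}$$
Equation (8) becomes $(1-P_z-Q_w)M=Q_wX+P_zY$, that is,
$$(P_z+Q_w+z\partial_z+w\partial_w-1)M=0.\tag{10}$$

*Step 4: $M$ vanishes.* For a symmetric $\varphi$ and $0\le r\le\kappa$, let
$$D_r\varphi(\sigma_1,\dots,\sigma_r)=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\varphi(\sigma_I,0,\dots,0).$$
These differences determine $\varphi$. They annihilate any term that does not depend on one of $\sigma_1,\dots,\sigma_r$. Hence $D_\kappa P_z\varphi=0$, and for $r<\kappa$,
$$D_rP_z\varphi=(\kappa-r)\big[D_r\varphi+D_{r+1}\varphi(\cdot,z)\big].\tag{11}$$
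Let $D'_r$ be the same operator acting on $\tau$.

By (9), $D_\kappa M$ does not depend on $w$. By (10), its coefficient $c_a$ of $z^a$ satisfies $Q_wc_a=(1-a)c_a$. Lemma 3 gives $D_\kappa M=0$. Likewise, $D'_\kappa M=0$.

We show that $M_{r,r'}=D_rD'_{r'}M$ vanishes for all $r,r'$, by downward induction on $r+r'$. We may assume that $r,r'<\kappa$ and $M_{r+1,r'}=M_{r,r'+1}=0$. Then (10) and (11) give
$$(2\kappa-r-r'-1+z\partial_z+w\partial_w)M_{r,r'}=0 .$$
This operator multiplies every monomial in $(z,w)$ by a positive number, so $M_{r,r'}=0$.

Hence $M=0$. By (9) and Lemma 3, $X=Y=0$, and so $G=0$. *Q.E.D.*

The restriction to $\kappa\ge2$ is needed: cancelling all trade and transfers when $\kappa=1$ preserves the four properties. The theorem also shows that ordinal mechanisms with the one-trade property cannot do without rebates, whether or not they are anonymous.

**Corollary.** *Let $\min\{m,n\}\ge2$ and $m+n\ge5$. In every robust ordinal mechanism with the one-trade property, there is a profile at which a buyer with valuation $0$ or a seller with valuation $1$ has a positive payoff.*

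Proof: Averaging over all permutations of the sellers and of the buyers makes the mechanism anonymous. It preserves the other properties, and it would preserve zero payoffs for the worst types. By Theorem 1, however, an ineligible player gets a positive rebate when $\kappa=2$ and $\alpha=\beta=0$. *Q.E.D.*

## 3 The rate of convergence

How much does a large market lose? Let the valuations be random. Let $W^*$ be the maximal gains from trade and $W$ the gains realized by the mechanism. The *expected loss* is $E[W^*-W]$, and the *relative inefficiency* is $E[W^*-W]/E[W^*]$. Under (BB), all of $W$ goes to the players.

**Proposition 2.** *Suppose that, conditional on all other valuations, each valuation has a density of at least $\ell>0$ on $[0,1]$. Then the balanced reduction mechanism has expected loss at most $\frac4\ell\left(\frac1m+\frac1n\right)$ and relative inefficiency at most $48/(\ell^3\min\{m,n\}^2)$.*

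Proof: In this proof, put $b_{(k)}=1$ for $k\le0$ and $b_{(k)}=0$ beyond the last buyer, with the mirror convention for sellers. Since $b_{(\kappa+1)}\le s_{(\kappa+1)}$, the loss is at most
$$(b_{(\kappa)}-b_{(\kappa+1)})+(s_{(\kappa+1)}-s_{(\kappa)}).$$

For buyer $j$, let $k\in\{\kappa-1,\kappa\}$ be the volume of $v_{-j}$, and let $b^j_{(r)}$ be the order statistics of the other buyers. Put $I_j=(b^j_{(k+2)},b^j_{(k-1)})$, which depends only on $v_{-j}$. From $b_{(r+1)}\le b^j_{(r)}\le b_{(r)}$, we get
$$(b_{(\kappa+1)},b_{(\kappa)})\subseteq I_j\subseteq(b_{(\kappa+3)},b_{(\kappa-2)}).$$
At most four buyers therefore have $b_j\in I_j$, and
$$4\ge\sum_j\Pr(b_j\in I_j)\ge\ell n\,E[b_{(\kappa)}-b_{(\kappa+1)}].$$
With its mirror image, this proves the first bound. Pairing seller $i$ with buyer $i$ gives $E[W^*]\ge\min\{m,n\}\ell^2/6$, which proves the second. *Q.E.D.*

From now on, $m=n$ and the valuations are independent and uniform on $[0,1]$. In this environment, Satterthwaite and Williams (2002) prove that there is $\gamma>0$ such that every Bayesian incentive compatible, interim individually rational and ex-ante budget balanced mechanism has relative inefficiency at least $\gamma/n^2$. The order in Proposition 2 is thus optimal.

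We compare this with the deterministic mechanisms studied by Yoon (2021), under the first two of his assumptions.

**Assumption 1.** (Common price) At each profile, all trading sellers receive the same amount and all trading buyers pay the same amount.

**Assumption 2.** (Zero payoff for the worst type) A seller with valuation $1$ and a buyer with valuation $0$ always have payoff zero.

A *one-price mechanism* is a measurable deterministic robust mechanism that satisfies both assumptions. It may depend on the prior. It is *value-respecting* if a buyer trades only when all buyers with higher valuations do, and a seller trades only when all sellers with lower valuations do.

We use the following facts from Yoon (2021, Proposition 1 and its proof). In a one-price mechanism, each player $k$ has a cutoff $z_k(v_{-k})\in[0,1]$. A buyer trades above her cutoff and not below it, and a seller does the reverse. Non-traders have no transfers. All traders transact at one price $\pi(v)$, which equals the cutoff of each of them. In particular:

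(P) *If a buyer trades at the price $\pi$ and changes her bid to any number above $\pi$, she still trades and the price is still $\pi$.*

Let $K\le\kappa$ be the number of trades and $\varepsilon_n$ the expected loss. Rank all valuations as $v_{[1]}<\dots<v_{[2n]}$, and put $L=v_{[n]}$ and $U=v_{[n+1]}$, which agrees with Section 2. Exactly $\kappa$ buyers lie above $L$. The pattern of buyers and sellers in the ranking is uniformly random and independent of the order statistics. We have $E[\kappa]=n/2$ and $E[W^*]=n^2/(4n+2)$. Evaluating all trades at the price $L$ gives
$$W^*-W\ge\sum_{j\text{ not trading}}(b_j-L)^++\sum_{i\text{ not trading}}(L-s_i)^+ .\tag{12}$$

Let $E^B$ be the event that $L$ and $U$ both belong to buyers and the buyer at $U$ does not trade. Let $E^S$ be its mirror image. "With high probability" means with probability tending to one.

**Lemma 4.** *Along any sequence of one-price mechanisms with $n\to\infty$ and $\varepsilon_n=o(n)$,*
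$$\liminf\,\big[\Pr(E^B)+\Pr(E^S)\big]\ge1/40.$$

Proof: Let $F$ be the event that at least $n/5$ buyers above $U$ and at least $n/5$ sellers below $L$ trade. Since $L$ and $U$ tend to $1/2$ in probability, (12) gives $\Pr(F)\to1$.

Let $L_j<U_j$ be the $n$-th and $(n+1)$-th lowest valuations in $v_{-j}$. If $L_j$ belongs to a buyer and $L_j<b_j<\min\{z_j,U_j\}$, then $E^B$ occurs with buyer $j$ at $U$. Hence
$$\Pr(E^B)\ge\sum_jE\Big[\mathbf 1\{L_j\text{ is a buyer's}\}\,(\min\{z_j,U_j\}-L_j)^+\Big].$$
For a trading buyer above $U$, we have $(L_j,U_j,z_j)=(L,U,\pi)$. Add the mirror inequality and use $(\min\{\pi,U\}-L)^++(U-\max\{\pi,L\})^+=U-L$. This gives
$$\Pr(E^B)+\Pr(E^S)\ge\frac n5\,E\Big[(U-L)\,\mathbf 1_F\,\mathbf 1\{L\text{ is a buyer's},\ U\text{ is a seller's}\}\Big].$$
The variable $n(U-L)$ has bounded second moment and mean tending to $1/2$. The right side thus tends to $\frac15\cdot\frac12\cdot\frac14$. *Q.E.D.*

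**Theorem 2.** *Let there be $n$ sellers and $n$ buyers with independent uniform valuations. There is $c>0$ such that, for all sufficiently large $n$:*

*(i) every value-respecting one-price mechanism has relative inefficiency at least $c$;*

*(ii) every one-price mechanism has relative inefficiency at least $c/n$.*

Proof of (i): Suppose that $\varepsilon_n=o(n)$ along a sequence of value-respecting one-price mechanisms. We show that $\Pr(E^B)\to0$. With its mirror image, this contradicts Lemma 4.

First, $\pi\ge L$ at every generic profile with trade. Otherwise there are more buyers above $\pi$ than sellers at or below it. Move one trading buyer to just above $\pi$. By (P), she still trades at $\pi$. Then all buyers above $\pi$ must trade, which violates (NW).

On $E^B$ we have $K<\kappa$, so the marginal seller $i$ does not trade, although $s_i<L$. Any other report below $L$ leaves $L$ unchanged. If he traded at a generic such report, his cutoff would be at least $L$, and he would trade at $s_i$. Hence $z_i=0$.

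Let $d_i$ be the distance from the $(n-1)$-th lowest valuation in $v_{-i}$ down to the next seller's valuation in $v_{-i}$, or down to zero if there is none. Given $v_{-i}$, seller $i$ can be marginal on $E^B$ only if $s_i$ lies in this interval. Therefore
$$\Pr(E^B)\le\sum_iE[\mathbf 1\{z_i=0\}d_i]\le\Big(\sum_i\Pr(z_i=0)\Big)^{1/2}\Big(\sum_iE[d_i^2]\Big)^{1/2}.$$
The number of spacings that make up $d_i$ has a geometric tail, so $E[d_i^2]=O(n^{-2})$. The sum $\sum_i\Pr(z_i=0)$ is at most four times the expected number of non-trading sellers below $1/4$, which is $o(n)$ by (12). Hence $\Pr(E^B)\to0$.

Proof of (ii): Suppose that $\varepsilon_n\to0$ along a sequence of one-price mechanisms. We show that the price is nearly competitive, and again deduce that $\Pr(E^B)\to0$. By (12), all buyers above $3/4$ trade with high probability. In arguments about buyers, we put $\pi=1$ when there is no trade.

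*Step 1: few trades are lost.* Given her cutoff $z$, a buyer's expected payment is $\int_z^1(2t-1)\,dt$. Given his cutoff $z$, a seller's expected receipt is $\int_0^z2t\,dt$. Thus (BB) gives $E[2W-K]=0$, and for large $n$,
$$E[\kappa-K]=\frac n{4n+2}+2\varepsilon_n\le1.\tag{13}$$

*Step 2: buyers far above the margin trade.* We claim that, for an absolute constant $C$ and every fixed integer $R\ge1$,
$$\limsup\ \Pr(\text{some buyer above }v_{[n+R]}\text{ does not trade})\le CR^{-1/8}.\tag{14}$$
Write $\omega=v_{[n+R]}$. Let $Z$ count the non-trading buyers above $\omega$, and let $Z_0\le Z$ count the buyers in $(\omega,\pi)$. Note that $Z_0\le\kappa-K$.

If $\pi>\omega$, then $\kappa-K$ is at least the number of buyers with ranks $n+1,\dots,n+R$. That number has mean $R/2$ and variance at most $R/4$. By (13) and the inequalities of Chebyshev and Markov, $\Pr(\pi>\omega)\le8/R$.

Let $\omega_j$ be the $(n+R)$-th lowest valuation in $v_{-j}$. Then $b_j>\omega$ if and only if $b_j>\omega_j$, and in that case $\omega=\omega_j$. With $t_j=(z_j-\omega_j)^+$, we have $(1-\omega_j)t_j=(1-z_j)t_j+t_j^2$. Given $v_{-j}$, the probability that $j$ is a non-trader above $\omega$ is $t_j$, and the expectation of $b_j-\omega$ times the indicator of this event is $t_j^2/2$. Summing over $j$ and using (12), we get
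$$E[(1-\omega)Z]\le E[K(\pi-\omega)^+]+2\varepsilon_n .\tag{15}$$

Let $D$ be the number of buyers above $\omega$. Let $\xi_1<\dots<\xi_D$ be their values of $(b_j-\omega)/(1-\omega)$, and put $\xi_{D+1}=1$. Given $D$, these are uniform order statistics, so they obey the standard moment bound $E|D\xi_k-k+1|^8=O(k^4)$, uniformly in $D$. Hence
$$\Xi=\max_{1\le k\le D+1}k^{-3/4}|D\xi_k-k+1|$$
has bounded eighth moment. If $\pi>\omega$, then $K\le D$ and $\pi-\omega\le(1-\omega)\xi_{Z_0+1}$. Therefore
$$K(\pi-\omega)^+-(1-\omega)Z_0\le\mathbf 1\{\pi>\omega\}\,\Xi\,(Z_0+1)^{3/4}.$$
Apply Hölder's inequality with exponents $8,8,4/3$. With (13) and (15), it gives
$$E[(1-\omega)(Z-Z_0)]\le O(R^{-1/8})+2\varepsilon_n.$$
Since $Z_0=0$ when $\pi\le\omega$, and $\omega<3/4$ with high probability, (14) follows.

*Step 3: moving buyers near the margin.* Fix $R$, and call a buyer *central* if her rank is between $n-R$ and $n+R$. Give every buyer an independent *spare* valuation, uniform on $(3/4,1)$. Let $v^J$ be the profile in which the buyers in $J$ use their spares.

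Let $F_n$ be any sets of profiles with $\Pr(F_n)\to0$. We claim that, with high probability, $v^J\notin F_n$ for every set $J$ of central buyers. Let $\Delta(v)=v_{[n+R+1]}-v_{[n-R-1]}$ and fix a set $J$ of size $r$. If its members are central, their original valuations lie between the order statistics of $v^J$ of ranks $n-R-1$ and $n+R+1$. Given $v^J$, this has probability $\Delta(v^J)^r$. The density of $v^J$ is at most $4^r$. The claim therefore fails with probability at most
$$\sum_{r=0}^{2R+1}4^rE\big[(n\Delta)^r\mathbf 1_{F_n}\big].$$
This tends to zero because $n\Delta$ has bounded moments.

Call $v$, together with the spares, *regular* if all buyers above $3/4$ trade at $v^J$ for every set $J$ of central buyers. By the claim, regularity holds with high probability. Suppose that $v$ is regular, that $J$ is a set of central buyers, and that a number $\zeta<3/4$ satisfies $\pi(v^J)\le\zeta<b_j$ for all $j\in J$. Then:

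(a) $\pi(v)=\pi(v^J)$, and all buyers in $J$ trade at $v$;

(b) any central buyer $k\notin J$ with $b_k>\zeta$ who trades at $v^J$ also trades at $v$.

For (a), restore the buyers in $J$ one at a time. Each trades just before she is restored, by regularity. By (P), she trades at the same price just after. Any member of $J$ can be restored last. For (b), property (P) gives $\pi(v^{J\cup\{k\}})=\pi(v^J)$, so (a) applies to $J\cup\{k\}$.

*Step 4: the price is nearly competitive.* Fix $a\ge0$, and let $\zeta=v_{[n-1]}+a/n$ and $A=\{\pi\le\zeta<L\}$. We show that $\Pr(A)\to0$. On $A$, there is one more buyer above $\zeta$ than there are sellers at or below it, so some buyer above $\zeta$ does not trade. The idea is to move many trading buyers to just above $\zeta$. They must continue to trade, but the mechanism cannot tell them from the buyers already there.

Fix $\delta>0$. By (14), there is a constant $B>0$ such that, for large $n$, all buyers above $\zeta+B/n$ trade with probability at least $1-\delta$. Let $I=(\zeta,\zeta+B/n)$, and let $r$ be the number of buyers in $I$. Choose a constant $r_0\ge1$ with $\Pr(r>r_0)\le\delta$ for large $n$, and an integer $T\ge r_0/\delta$. Let $\Omega$ be the event that
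$$\zeta<L,\qquad \zeta+B/n<3/4,\qquad r\le r_0,\qquad n_0\ge n/5,$$
where $n_0$ is the number of buyers above $3/4$. Then $\Pr(A\setminus\Omega)\le\delta+o(1)$.

On $\Omega$, choose a uniformly random set $J$ of $T$ buyers above $3/4$. Give them new valuations, independent and uniform on $I$, and call the new profile $v'$. Use their old valuations as their spares, and draw the other spares afresh. Then $v=(v')^J$, and $\zeta$ is the same at $v$ and $v'$.

Take as reference the original distribution of a profile and its spares, with counting measure for $J$. The joint density of $(v',\text{spares},J)$ on $\Omega$ is then
$$\Big(\frac n{4B}\Big)^T\Big/\binom{n_0}{T},$$
for each $T$-subset $J$ of the buyers in $I$ at $v'$. This is bounded uniformly in $n$. The numbers $n_0$ and $r$, and the conditions that define $\Omega$, can all be read from $v'$ alone. We draw two conclusions:

- Given $v'$ and the spares, $J$ is uniform among the $T$-subsets of the $r+T$ buyers in $I$.
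- The density of $(v',\text{spares})$ is bounded uniformly in $n$, since there are at most $\binom{r_0+T}{T}$ such subsets.

By the second conclusion and Steps 2 and 3, we can choose $R$ so that three properties hold on $\Omega$, except with probability $\delta+o(1)$. The profile $v'$ is regular, the interval $I$ lies below $v'_{[n+R]}$, and all buyers above $v'_{[n+R]}$ trade at $v'$.

Suppose that $A$ occurs and none of the exceptional events does. By (a), $\pi(v')\le\zeta$, so some buyer above $\zeta$ does not trade at $v'$. Every such buyer is central at $v'$, and she is outside $J$ by (a). By (b), she does not trade at $v$ either, so she lies in $I$.

In particular, the non-trading buyer in $I$ with the lowest index at $v'$ exists and is outside $J$. She is determined by $v'$. By the first conclusion, she is outside $J$ with conditional probability $r/(r+T)\le\delta$. Hence $\limsup\Pr(A)\le4\delta$, and so $\Pr(A)\to0$.

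Now fix $\eta>0$. If $\pi<L-\eta/n$, then $A$ occurs for some $a\in\{0,\eta,2\eta,\dots\}$ with $a<n(L-v_{[n-1]})$. The last quantity is bounded in probability, so $\Pr(\pi<L-\eta/n)\to0$. Combining this with its mirror image, we find $\eta_n\to0$ such that, with high probability,
$$\text{trade occurs and }\ L-\eta_n/n\le\pi\le U+\eta_n/n.\tag{16}$$

*Step 5: the contradiction.* Fix $R$. By the claim in Step 3, the following holds with high probability for every central buyer $j$: she trades at $v^{\{j\}}$, so that $z_j=\pi(v^{\{j\}})$, and (16) holds at $v^{\{j\}}$. With high probability, too, all central valuations are below $3/4$ and the spacings between $v_{[n-1]},\dots,v_{[n+2]}$ exceed $\eta_n/n$.

If a central buyer $j$ has rank at least $n+2$, the competitive interval of $v^{\{j\}}$ is $[L,U]$. Hence $z_j<b_j$ and she trades. If her rank is at most $n$, that interval starts at $U$. Hence $z_j>b_j$ and she does not trade. Buyers below the central ranks do not trade, by (16), and those above are covered by (14).

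Since $R$ is arbitrary, with high probability all buyers of rank at least $n+2$ trade and no buyer of rank at most $n$ does. By the mirror argument, all sellers of rank at most $n-1$ trade and no seller of rank at least $n+1$ does. If $L$ and $U$ both belong to buyers, exactly $\kappa$ sellers then trade, and (NW) forces the buyer at $U$ to trade. Thus $\Pr(E^B)\to0$, and likewise $\Pr(E^S)\to0$. This contradicts Lemma 4. *Q.E.D.*

Both bounds extend to lotteries over the mechanisms concerned, when the lottery is independent of the reports. The order in (ii) is attained by the mechanism of Segal-Halevi *et al.* (2016) with its rationing order drawn in advance, since that mechanism cancels at most one trade.

## 4 Conclusion

We have shown that, with risk-neutral players who trade one unit each, dominant strategies, ex-post individual rationality and exact budget balance together cost at most the least valuable trade. Among anonymous ordinal mechanisms, there is only one way to achieve this at generic profiles with at least two efficient trades. When conditional densities are bounded away from zero, the resulting mechanism converges to efficiency at the worst-case optimal order $1/n^2$. In the uniform environment, the best order for one-price mechanisms is $1/n$, and the value-respecting ones do not converge.

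Two questions remain. Theorem 1 does not describe mechanisms whose lottery uses the magnitudes of the valuations. Theorem 2 does not decide whether discriminatory prices without rebates can improve on the order $1/n$.
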